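\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\MM}{\mathcal{M}}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}

\title{Box constraints and small sources in the potential equation: a trade-off between shape and resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elvetun and Nielsen asked whether box constraints enable weighted sparsity regularization to recover extended sources and sinks in the potential equation. We study this question for the continuous basis pursuit problem, with constant conductivity, exact data and known magnitude, in the limit where the sources shrink while the weight is fixed. Our bounds hold for every positive, locally integrable weight.
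a) In the worst case, no shape is reconstructed with a larger overlap than an ellipsoid of the same volume gives. The resulting limits, about $90.9\%$ for squares and $84.2\%$ for cubes, are attained with complete data.
b) A weight which returns a fraction $\theta>0$ of every small ball to its true support obeys a Harnack inequality. It therefore locates no source-sink pair whose distance is below $c(\theta,d)$ times the depth, where $d\ge 2$ is the dimension.
c) In the plane, such a weight needs a separation of at least $c\,\theta^2$ times the depth to locate all pairs. In the disc, with complete data, the order $\theta^2$ is attained.
\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification:} 35R30, 47A52, 31B05.

\noindent{\bf Keywords:} Inverse source problems, potential equation, sparsity regularization, box constraints, resolution, Harnack inequality.

\section{Introduction}
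Let $u$ be the potential generated by a source term $f$ in an insulated body $\Omega\subset\R^d$, $d\ge2$:
\begin{equation}\label{eq:pde}
-\Delta u=f-\frac1{|\Omega|}\int_\Omega f\ \text{ in }\Omega,\qquad
\partial_{\mathbf n}u=0\ \text{ on }\partial\Omega,\qquad \int_{\partial\Omega}u=0 .
\end{equation}
The map $f\mapsto u|_{\partial\Omega}$ has a large null space, and plain $\ell^1$-regularization moves interior sources to the boundary. Elvetun and Nielsen \cite{EN20,EN} removed this bias with weights computed from the projection onto the orthogonal complement of the null space. In \cite{EN} they proved that sources and sinks given by single basis functions are recovered when their projections have disjoint supports, which models good separation.

For {\em composite} sources, which cover many grid cells, their experiment gave the correct positions but incorrect magnitudes and extents. They asked whether box constraints would repair this \cite[section 5.3]{EN}. The question leads to the problem
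\begin{equation}\label{eq:P}
\min_f\int_\Omega w|f|\quad\text{subject to}\quad |f|\le1,\quad f\text{ and }f^*\text{ have the same data}.
\end{equation}
The true source $f^*$ takes the values $-1,0,1$, so the box is the best one could choose. The weight $w$ is at our disposal. Many weights recover single point sources, and how to select among them is left open in \cite{ENS}.

Earlier work on extended sources gives sufficient conditions and experiments. For discretized problems with non-negative sources, box constraints yield exact recovery if a dual certificate exists \cite[Corollary 2.1.3]{ENbox}. Weighted total variation is studied in \cite{BEN,ENtv}, and it is observed in \cite{BEN} that position and size, but usually not shape, are recovered. The data themselves are not the obstacle: by Novikov's theorem, a convex source of known constant strength is determined by its exterior potential \cite{Isakov}. Necessary separation conditions are known for unweighted spike deconvolution \cite{DP,FD}, and there are lower bounds against all preconditioners for certain random designs \cite{KKMR}. We know of no earlier bound on what \eqref{eq:P} can achieve when the weight is arbitrary.

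We measure a weight by two numbers, defined in section \ref{sec:form}. The {\em overlap} $\Theta(w,D)$ is the fraction of the mass of a small source of shape $D$ that is returned to the true support, in the worst case. The {\em separation} $\sep(w)$ is the distance, relative to the depth, beyond which a small source and a small sink are always located. For every weight, and any set of linear boundary measurements, we prove:
\begin{description}
\item[(a)] $\Theta(w,D)$ is at most the best overlap of $D$ with an ellipsoid of the same volume (Theorem \ref{thm:shape}).
\item[(b)] If $\Theta(w,D)\ge\theta>0$, then $w$ obeys a scale-invariant Harnack inequality, and {\em no} source-sink pair closer than $c(\theta,D)$ times its depth is located (Theorem \ref{thm:harnack}).
\item[(c)] If $d=2$ and $\Theta(w,D)\ge\theta>0$, then $\sep(w)\ge c(D)\,\theta^2$ (Theorem \ref{thm:plane}).
\end{description}
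In section \ref{sec:ex} we show, for complete data, that (a) is attained for cubes, and that (c) is sharp up to a constant when $\Omega$ and $D$ are discs. We also show that, with the continuous counterpart of the weights of \cite{EN} in the disc, box constraints do restore the position, magnitude and area of a small isolated source.

The question of \cite{EN} thus has a mixed answer. Size can be recovered, but in general shape cannot. Moreover, no redesign of the weights removes the need for separation, except at the price of an overlap tending to zero.

We use the standard optimality conditions for $L^1$ costs with box constraints, cf.\ \cite{Stadler}, and the method of deriving estimates from Liouville theorems by rescaling \cite{GS,PQS}. The main new step is that a positive overlap forces a matrix inequality for $w$, see \eqref{eq:round}, which limits the growth of $w$.

\section{Motivation}
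A solution of \eqref{eq:P} equals $1$ where a certain harmonic function $h$ exceeds $w$. A small reconstructed source is therefore the base of a small cap cut from the graph of $w$ by the graph of $h$. As with Dupin's indicatrix, one expects an ellipsoid whose axes are determined by the Hessian of $w-h$.

To locate a close source-sink pair, a harmonic function with $|h|\le w$ must pass from $w$ to $-w$ over a short distance. By the gradient estimate, $w$ must then grow rapidly. The model of such a weight in the plane is $e^{Ny_1}$. The entire harmonic functions with $|h|\le e^{Ny_1}$ are $e^{Ny_1}\re(be^{iNy_2})$, $|b|\le1$, and when they touch the weight they do so along whole lines. Rapid growth should thus turn the caps into needles. This is only a guide, since a general weight may be rough and may oscillate on many scales.

\section{Formulation}\label{sec:form}
Let $\Omega$ be a bounded Lipschitz domain. Given $\gamma\in L^2(\partial\Omega)$ with zero mean, let $h$ be harmonic with $\partial_{\mathbf n}h=\gamma$ and $\int_\Omega h=0$. Then \eqref{eq:pde} gives $\int_{\partial\Omega}\gamma u=\int_\Omega hf$. We therefore fix an arbitrary linear space $V$ of integrable harmonic functions on $\Omega$, and read the data constraint in \eqref{eq:P} as
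\[
\int_\Omega h\,(f-f^*)=0\qquad\forall h\in V .
\]
This covers full data, partial data, finitely many sensors and truncated singular value expansions. The data are {\em complete} if $V$ contains every function harmonic near $\overline\Omega$. This is the case when $u|_{\partial\Omega}$ and $\int_\Omega f$ are known.

A {\em weight} is any $w\in L^1_{\rm loc}(\Omega)$ with $w>0$ a.e. Problem \eqref{eq:P} has a solution by weak-$*$ compactness. We write $\rho(x)={\rm dist}(x,\partial\Omega)$ for the depth, $B_r=B_r(0)$, and $\nabla^2$ for the Hessian.

Let $D\subset\R^d$ be bounded and measurable, with $|D|>0$ and centroid $0$. A {\em test sequence} consists of points $x_n\to x\in\Omega$, radii $r_n\to0$ and solutions $f_n$ of \eqref{eq:P} for $f_n^*=\chi_{x_n+r_nD}$. We put $F_n(y)=f_n(x_n+r_ny)$, extended by zero, and
\[
\Theta(w,D)=\inf_{\text{test sequences}}\ \liminf_{n\to\infty}\frac1{|D|}\int_DF_n .
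\]
A pair $(x,x')$ of distinct points is {\em located} if, for any solutions $f_r$ of \eqref{eq:P} with $f^*=\chi_{B_r(x)}-\chi_{B_r(x')}$, we have $f_r/|B_r|\to\delta_x-\delta_{x'}$ in distributions as $r\to0$. Finally,
\[
\sep(w)=\sup\left\{\frac{|x-x'|}{\rho(x)}:\ (x,x')\text{ is not located}\right\},
\]
with $\sup\emptyset=0$.

\section{Analysis}
Let $\KK$ be the set of locally uniform limits of sequences $g_k\in V$ with $\int_\Omega(|g_k|-w)_+\to0$. Its members are harmonic and satisfy $|g|\le w$ a.e. The set $\KK$ is convex and symmetric. It is closed and locally bounded, hence compact for locally uniform convergence. If $f$ solves \eqref{eq:P}, then $|g_kf|\le w|f|+(|g_k|-w)_+$, and dominated convergence yields
\begin{equation}\label{eq:data}
\int_\Omega gf=\int_\Omega gf^*\qquad\forall g\in\KK .
\end{equation}
The dual problem need not have a solution in $V$, but the following substitute is enough.

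\begin{lemma}[Dual certificates]\label{lem:cert}
Let the sets $S_n=\{f_n^*\neq0\}$ lie in a fixed compact subset of $\Omega$, with $|S_n|\to0$, and let $f_n$ be corresponding solutions of \eqref{eq:P}. Along a subsequence there are harmonic functions $h_n$ on $\Omega$, converging locally uniformly to some $h\in\KK$, such that a.e.
\begin{equation}\label{eq:kkt}
|h_n|>w\Rightarrow f_n=\sgn h_n,\qquad f_n>0\Rightarrow h_n\ge w,\qquad f_n<0\Rightarrow h_n\le-w,
\end{equation}
and, for every $g\in\KK$,
\begin{equation}\label{eq:gap}
\int_\Omega(w|f_n|-gf_n)+\int_\Omega(|h_n|-w)_+\le\int_\Omega(h_n-g)f_n^* .
\end{equation}
\end{lemma}
\begin{proof}
Put $p_n=\int w|f_n|$ and $J_n(g)=\int gf_n^*-\int(|g|-w)_+$. For $g\in V$, $J_n(g)$ is the minimum of $\int(w|f|+g(f_n^*-f))$ over the weak-$*$ compact set $\{|f|\le1\}$. This integral is convex and lower semicontinuous in $f$ and affine in $g$, so the minimax theorem gives $\sup_VJ_n=p_n$.

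Choose a maximizing sequence $g_k\in V$ with $J_n(g_k)\ge J_n(0)=0$. Let $U\Subset\Omega$ be a neighbourhood of the compact set. By the mean value property,
\[
\int_\Omega(|g_k|-w)_+\le\int_{S_n}|g_k|\le C|S_n|\int_U|g_k|
\le C|S_n|\Big(\int_Uw+\int_\Omega(|g_k|-w)_+\Big).
\]
For large $n$ it follows that $\int_\Omega(|g_k|-w)_+\le C'|S_n|$. Hence the $g_k$ are locally bounded, uniformly in $k$ and $n$. Let $h_n$ be a subsequential limit as $k\to\infty$, and $h$ a subsequential limit of $h_n$. A diagonal choice shows that $h\in\KK$.

By the data constraint, $p_n-J_n(g_k)$ is the integral of
\[
(|g_k||f_n|-g_kf_n)+(w-|g_k|)_+|f_n|+(|g_k|-w)_+(1-|f_n|).
\]
All three terms are non-negative. By Fatou's lemma they vanish a.e.\ when $g_k$ is replaced by $h_n$, which is \eqref{eq:kkt}. Fatou's lemma also gives $J_n(h_n)\ge p_n$, and subtracting \eqref{eq:data} yields \eqref{eq:gap}.
\end{proof}

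Suppose that $w$ is continuous and that $(x,x')$ is located. Then $f_r$ takes positive values near $x$ and negative values near $x'$, so \eqref{eq:kkt} provides $h$ with
\begin{equation}\label{eq:pair}
h\in\KK,\qquad h(x)=w(x),\qquad h(x')=-w(x').
\end{equation}
This is the non-strict, continuous form of the certificate in \cite[Theorem 4.1]{EN}. We will show that pairs are not located by excluding \eqref{eq:pair}.

\subsection{The shape of a small source}
A weight with positive overlap is automatically fairly regular. The proof is given in appendix \ref{app}.

\begin{lemma}[Regularity of the weight]\label{lem:reg}
If $\Theta(w,D)>0$, then, after a change on a null set, $w(x)=\max_{g\in\KK}g(x)$ for all $x\in\Omega$. This function is locally semiconvex and subharmonic, and it belongs to $W^{2,1}_{\rm loc}(\Omega)$.
\end{lemma}

We always use this representative.

\begin{lemma}[Small sources become ellipsoids]\label{lem:blow}
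Consider a test sequence such that $\liminf\int_{B_R}(F_n)_+>0$ for some $R$. Assume that $w$ is continuous, that $w(x)>0$, and that, locally uniformly in $y$,
\[
r_n^{-2}w(x_n+r_ny)=\tfrac12y^THy+(\text{an affine function depending on }n)+o(1),
\]
where $H$ is symmetric and $\tr H>0$. Let $h_n\to h$ be as in Lemma \ref{lem:cert}. Then $h(x)=w(x)$, and $Q=H-\nabla^2h(x)$ is positive definite. Along a subsequence,
\[
q_n(y):=r_n^{-2}(w-h_n)(x_n+r_ny)
\]
converges locally uniformly to a quadratic polynomial $q$ with Hessian $Q$. The set $E=\{q<0\}$ is an ellipsoid with $|E|\le|D|$, and $F_n\to\chi_E$ in $L^1_{\rm loc}(\R^d)$.
\end{lemma}
\begin{proof}
By \eqref{eq:kkt}, $h_n\ge w$ at points tending to $x$, so $h(x)=w(x)>0$. On any fixed ball we thus have, for large $n$, that $F_n=1$ where $q_n<0$ and $F_n=0$ where $q_n>0$. Since $\int w|f_n|\le\int wf_n^*$,
\begin{equation}\label{eq:vol}
\limsup_n\int_{B_s}|F_n|\le|D|\qquad\forall s>0 .
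\end{equation}
We have $q_n=\frac12y^TQy+\ell_n+o(1)$ with $\ell_n$ affine. Suppose that $\|\ell_n\|\to\infty$ and $\ell_n/\|\ell_n\|\to\ell$ along a subsequence. If $\ell$ is negative somewhere, then $F_n\to1$ on a half-space, contrary to \eqref{eq:vol}. Otherwise $\ell$ is a positive constant and $F_n=0$ on $B_R$ for large $n$, contrary to the assumption.

So we may assume that $q_n\to q$. Since $\tr Q=\tr H>0$, the zero set of $q$ is a null set. Hence $F_n\to\chi_E$ a.e., and $0<|E|\le|D|$. If $Q$ had a negative eigenvalue, $E$ would contain the far part of an open cone. If $Q$ had a zero eigenvalue, $E$ would contain a half-infinite cylinder. Thus $Q$ is positive definite.
\end{proof}

For a continuous function $w$ on an open set, let $\MM(w)$ be the set of harmonic functions $h$ on that set with $|h|\le w$. For $0<\kappa\le1$ we call $w$ {\em $\kappa$-round} if $w\in W^{2,1}_{\rm loc}$, if $w=\max\MM(w)$ pointwise, and if for a.e.\ $x$ there is $h\in\MM(w)$ with
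\begin{equation}\label{eq:round}
h(x)=w(x),\qquad\nabla^2(w-h)(x)\ge\kappa\,\Delta w(x)\,I .
\end{equation}
The property is preserved by restrictions, similarities and multiplication by positive constants. We also put
\[
e(D)=\sup\{|E\cap D|/|D|:\ E\text{ an ellipsoid},\ |E|\le|D|\}.
\]

\begin{theorem}[No weight does better than an ellipsoid]\label{thm:shape}
For every data space $V$ and every weight $w$,
\[
\Theta(w,D)\le e(D),
\]
and $e(D)<1$ unless $D$ is an ellipsoid up to a null set. If $\Theta(w,D)\ge\theta>0$, then $w$ is $\kappa$-round on $\Omega$ with $\kappa=c(D)\,\theta^4$.
\end{theorem}
\begin{proof}
Let $E$ be an ellipsoid with semi-axes $a_1\le\dots\le a_d$, $|E|\le|D|$ and $|E\cap D|\ge\theta|D|$. If $D\subset B_R$, then $E\cap D$ lies in a box with sides $2\min(a_i,R)$. Therefore
\begin{equation}\label{eq:axes}
\theta\le Ca_1,\qquad\theta\le Ca_1\cdots a_{d-1}\le C'/a_d,
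\end{equation}
with constants depending only on $D$. These ellipsoids thus form a compact family. Hence $e(D)$ is attained, which proves the assertion about $e(D)<1$.

If $\Theta(w,D)\le0$ there is nothing more to prove, so assume that $\Theta(w,D)\ge\theta>0$ and apply Lemma \ref{lem:reg}. We claim that $\Delta w>0$ on a set of positive measure. Otherwise $w$ is harmonic. It is touched from below by a member of $\KK$, so $w\in\KK$ by the maximum principle. By \eqref{eq:data}, the minimum in \eqref{eq:P} for $f^*=\chi_{x+rD}$ is then $\int wf^*$. The convolution of $f^*$ with a fixed radial mollifier of small support has the same data and the same cost as $f^*$, so it is a solution. Its supremum is $O(r^d)$, which contradicts $\Theta(w,D)>0$.

By Alexandrov's theorem \cite{EG}, a semiconvex function has a second order Taylor expansion at a.e.\ point. Here its Hessian is the weak Hessian $\nabla^2w(x)$. Consider such a point with $w(x)>0$. If $\Delta w(x)=0$, any $h\in\KK$ with $h(x)=w(x)$ satisfies \eqref{eq:round}. If $\Delta w(x)>0$, we apply Lemma \ref{lem:blow} with $x_n=x$. It gives an ellipsoid with $|E|\le|D|$ and $|E\cap D|\ge\theta|D|$, so $\theta\le e(D)$. The eigenvalues of $Q=\nabla^2(w-h)(x)$ are proportional to $a_i^{-2}$, and their sum is $\Delta w(x)$. By \eqref{eq:axes},
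\[
Q\ge d^{-1}(a_1/a_d)^2\,\Delta w(x)\,I\ge c(D)\,\theta^4\,\Delta w(x)\,I.\qedhere
\]
\end{proof}

\subsection{A Harnack inequality}
We will use the following consequence of interior estimates for harmonic functions. A locally uniformly bounded sequence of round functions $w_n$ is equi-Lipschitz on compact sets, so a subsequence converges locally uniformly to some $w$. Along it, any sequence $h_n\in\MM(w_n)$ has a subsequence converging, with all derivatives, to a member of $\MM(w)$. In particular $w=\max\MM(w)$.

\begin{lemma}[Pure exponential or power growth is impossible]\label{lem:liou}
Let $\psi(y)=e^{y_1}$, or let $\psi(y)=C|y|^k$ with an integer $k\ge1$. Let $w_n$ be $\kappa$-round on balls exhausting $\R^d$, with $\kappa$ fixed, and let $w_n\le\psi+o(1)$ locally uniformly. Then $w_n\to0$ locally uniformly.
\end{lemma}
\begin{proof}
We may assume that $w_n\to w\le\psi$. Let $h\in\MM(w)$. In the first case $v=e^{-y_1}h$ is bounded and solves $(\Delta+2\partial_1+1)v=0$. Its Fourier transform is thus supported in the compact set $\{\xi_1=0,\ |\xi|=1\}$, and is annihilated by a power of $\xi_1$. So $v$ is a bounded polynomial in $y_1$, that is, $h=e^{y_1}h(0,y_2,\dots,y_d)$. In the second case $h$ is a homogeneous polynomial of degree $k$. Since $w=\max\MM(w)$, the function $w$ has the same exponential form, respectively the same homogeneity.

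Put $X=(1,0,\dots,0)^T$ and $\beta=1$ in the first case, and $X=y$ and $\beta=k(k-1)$ in the second. Then $X^T\nabla^2h\,X=\beta h$ for all $h\in\MM(w)$, and $X^T\nabla^2w\,X=\beta w$ in distributions. By compactness, $X^T\nabla^2h\,X-\beta h\to0$ locally uniformly, uniformly over $h\in\MM(w_n)$. Hence \eqref{eq:round} gives, a.e.,
\[
0\le\kappa|X|^2\Delta w_n\le X^T\nabla^2w_n\,X-\beta w_n+o(1).
\]
The right-hand side tends to zero in distributions, so $w$ is harmonic away from the origin. As $w$ is continuous and $d\ge2$, it is harmonic in $\R^d$. Being non-negative, it is constant, and $\inf\psi=0$ gives $w=0$.
\end{proof}

Let $w\not\equiv0$ be bounded and $\kappa$-round on $B_1$, let $m\ge1$, and let $x_0$ maximize $(1-|x|^2)^mw(x)$. Rotate the coordinates so that $x_0$ lies on the non-negative first axis, and put $t=1-|x_0|^2$ and $p=2m|x_0|/t$. On $B_{t/4}(x_0)$ we have $1-|x|^2\ge7t/16$, so the Hessian of $-m\log(1-|x|^2)$ is at most $4m(1-|x|^2)^{-2}I\le22mt^{-2}I$ there. Therefore
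\begin{equation}\label{eq:touch}
w(x_0+y)\le w(x_0)\exp\big(py_1+11m|y|^2/t^2\big),\qquad|y|\le t/4 .
\end{equation}
If $|x_0|>1/2$, then $p\ge m/t$, and the $\kappa$-round function $\tilde w(y)=w(x_0+y/p)/w(x_0)$ satisfies
\begin{equation}\label{eq:resc}
\tilde w(0)=1,\qquad\tilde w(y)\le\exp\big(y_1+11|y|^2/m\big),\quad|y|\le m/4 .
\end{equation}
By Lemma \ref{lem:liou}, no such function exists when $m$ is large. We have shown:
\begin{equation}\label{eq:doubling}
\text{there is }m=m(\kappa,d)\text{ such that always }|x_0|\le1/2 .
\end{equation}

\begin{theorem}[Close sources and sinks are never located]\label{thm:harnack}
Let $d\ge2$ and $\Theta(w,D)\ge\theta>0$. There are $C,c>0$, depending only on $\theta$ and $D$, such that
\[
\sup_{B_{\rho(x)/2}(x)}w\le C\,w(x)\qquad\forall x\in\Omega,
\]
and no pair $(x,x')$ with $|x-x'|\le c\,\rho(x)$ is located.
\end{theorem}
\begin{proof}
Take $\kappa$ from Theorem \ref{thm:shape} and $m$ from \eqref{eq:doubling}. We claim that every bounded $\kappa$-round function $v$ on $B_1$ satisfies $(1-|y|^2)^mv(y)\le C(\kappa,d)\,v(0)$.

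Otherwise there are such functions $v_n$ with $\max(1-|y|^2)^mv_n=1$ and $v_n(0)\to0$. A subsequence converges locally uniformly to some $v=\max\MM(v)$ with $v(0)=0$. By \eqref{eq:doubling}, $v\not\equiv0$. Let $k\ge1$ be the least order of vanishing at $0$ of a non-zero member of $\MM(v)$. Since $\MM(v)$ is locally bounded, Taylor's formula gives $v\le C_1|y|^k$ on $B_{1/2}$. A member of order exactly $k$ gives $\sup_{B_r}v\ge c_1r^k$ for small $r$. Choose $r_n\to0$ so slowly that $r_n^{-k}\sup_{B_{1/2}}|v_n-v|\to0$. Then the functions $r_n^{-k}v_n(r_ny)$ contradict Lemma \ref{lem:liou}.

The claim, applied on $B_{3\rho(x)/4}(x)$, proves the Harnack inequality. In particular $w(x)>0$. By the gradient estimate, every $h\in\KK$ satisfies $|\nabla h|\le C'w(x)/\rho(x)$ on $B_{\rho(x)/4}(x)$. If $h(x)=w(x)$, it follows that $h(x')>0$ for $|x-x'|\le c\rho(x)$, which excludes \eqref{eq:pair}.
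\end{proof}

\subsection{The planar case}
For $d=2$ we can replace compactness by estimates of the correct order. The constants in the two proofs below are absolute, except where $D$ is indicated.

\begin{lemma}\label{lem:bern}
Let $L\ge1$, let $h$ be harmonic on $B_{4L}\subset\R^2$ with $|h|\le e^{y_1}$, and put $v=e^{-y_1}h$. Then there is $b\in\mathbb C$ such that, on $B_L$,
\[
|\partial_1v|\le\frac CL,\qquad|\partial_1^2v|\le\frac C{L^2},\qquad|v(y)-\re(be^{iy_2})|\le\frac{C(1+|y|)}L .
\]
\end{lemma}
\begin{proof}
By interior estimates on unit discs, the derivatives of $h$ of order at most two are bounded by $Ce^{y_1}$ on $B_{3L}$. With $z=y_1+iy_2$, the holomorphic function $G=e^{-z}(\partial_1h-i\partial_2h)$ is therefore bounded on $B_{3L}$, and $|G^{(j)}|\le CL^{-j}$ on $B_{2L}$ for $j=1,2$. Moreover,
\[
(\partial_1+1)\partial_1^jv=\re\big(e^{iy_2}G^{(j)}\big),\qquad j=0,1,2 .
\]
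For $y\in B_L$ we integrate this ordinary differential equation from $(y_1-L,y_2)$ to $y$. This gives $|\partial_1^jv(y)|\le Ce^{-L}+CL^{-j}$ for $j=1,2$. The equation for $j=0$ then gives the last estimate, with $b=G(0)$.
\end{proof}

\begin{theorem}[Shape against resolution]\label{thm:plane}
Let $d=2$. For every data space $V$ and every weight with $\Theta(w,D)\ge\theta>0$,
\[
\sep(w)\ge c(D)\,\theta^2 .
\]
More precisely, every disc $B_{\rho(x)/2}(x)$ contains a pair $(x_0,x_0')$ which is not located and satisfies $|x_0-x_0'|\ge c(D)\,\theta^2\rho(x_0)$.
\end{theorem}
\begin{proof}
We first show that \eqref{eq:doubling} holds with $m=C_0/\kappa$ for any large enough $C_0$. Let $\tilde w$ be $\kappa$-round and satisfy \eqref{eq:resc}, and let $L=\sqrt m$ be large. Then $W=e^{-y_1}\tilde w\le C$ on $B_{4L}$, so Lemma \ref{lem:bern} applies to $h/C$ for every $h\in\MM(\tilde w)$. At a.e.\ $y\in B_L$, take $h$ from \eqref{eq:round}. Both $\tilde w-h$ and its gradient vanish at $y$. Hence, at this point,
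\[
\kappa e^{-y_1}\Delta\tilde w\le e^{-y_1}\partial_1^2(\tilde w-h)=\partial_1^2(W-e^{-y_1}h)\le\partial_1^2W+CL^{-2}.
\]
Fix $0\le\eta\in C_c^\infty(B_1)$ with $\eta=1$ on $B_{1/2}$. We multiply by $\eta_L=\eta(\cdot/L)$ and integrate by parts:
\begin{equation}\label{eq:tested}
\kappa\int W\,(\eta_L-2\partial_1\eta_L+\Delta\eta_L)\le\int W\,\partial_1^2\eta_L+C\le C' .
\end{equation}
Now take $h\in\MM(\tilde w)$ with $h(0)=1$. By Lemma \ref{lem:bern}, if $L$ is large and $c_0$ is small, $e^{-y_1}h$ differs by at most $1/10$ on $B_{c_0L}$ from a function $\re(be^{iy_2})$, and thus $|b|\ge9/10$. Since $W\ge|e^{-y_1}h|$, we get $\int W\eta_L\ge cL^2$. The other two terms in the first integral of \eqref{eq:tested} are $O(L)$. We conclude that $\kappa m=\kappa L^2\le C$, which is false if $C_0$ is large.

Next, rescale $B_{\rho(x)/2}(x)$ to $B_1$. Take $\kappa=c(D)\theta^4$ and $m=C_0/\kappa$, and put $s=m^{-1/2}$. The maximum point $x_0$ satisfies $|x_0|\le1/2$, so $t\ge3/4$, and \eqref{eq:touch} gives
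\[
w(x_0+y)\le Cw(x_0)e^{py_1},\qquad|y|\le4s .
\]
For every $h\in\KK$ it follows that
\[
\big|\partial_1\big(e^{-py_1}h(x_0+y)\big)\big|\le Cw(x_0)/s,\qquad|y|<s .
\]
If $ps\ge1$, this is Lemma \ref{lem:bern} in the variable $py$, with $L=ps$. If $ps<1$, it is the usual gradient estimate. Consequently $h(x_0)=w(x_0)$ implies $h(x_0')>0$ for $x_0'=x_0+(c_1s,0)$, where $c_1$ is a small absolute constant. This excludes \eqref{eq:pair}. Since $\rho(x_0)\le3$ in the present units and $s=\sqrt{\kappa/C_0}$, the proof is complete.
\end{proof}

\section{Examples}\label{sec:ex}
The three examples below rely on the following positive result.

\begin{proposition}[Position, magnitude and volume are recovered]\label{prop:pos}
Let $V$ contain the affine functions, and let $w\in C^2(\Omega)$ be positive. Assume that for each $x\in\Omega$ there is $g_x\in V$ with
\begin{equation}\label{eq:strict}
g_x(x)=w(x),\qquad w(y)-|g_x(y)|\ge c|y-x|^2\quad\forall y\in\Omega,
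\end{equation}
where $c>0$ is locally uniform in $x$. Then every test sequence has a subsequence for which $F_n\to\chi_E$ in $L^1(\R^d)$, where $E$ is an ellipsoid with centre $0$ and $|E|=|D|$.

If, in addition, $\int_Dyy^T\,dy$ is a multiple of $I$ and $\nabla^2(w-g_x)(x)\ge\kappa\Delta w(x)I$ for all $x$, then the semi-axes of $E$ satisfy
\begin{equation}\label{eq:ecc}
\kappa\sum_ia_i^2\sum_ia_i^{-2}\le d .
\end{equation}
\end{proposition}
\begin{proof}
Put $g_n=g_{x_n}\in\KK$. By \eqref{eq:strict}, the optimality of $f_n$ and the data constraint,
\[
c\int|y-x_n|^2|f_n(y)|\,dy\le\int(w|f_n|-g_nf_n)\le\int(w-g_n)f_n^*\le Cr_n^{d+2}.
\]
Thus $\int|y|^2|F_n|\le C$, while the data give $\int F_n=|D|$ and $\int yF_n=0$. Also, \eqref{eq:strict} implies that $T:=\Delta w(x)>0$. So Lemma \ref{lem:blow} applies. The bound on the second moments upgrades the convergence to $L^1(\R^d)$ and gives $|E|=|D|$ and $\int_Ey=0$.

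For the second part we may assume that $\nabla^2(w-g_n)(x_n)\to Q_0$, where $Q_0\ge\kappa TI$ and $\tr Q_0=T=\tr Q$. We divide \eqref{eq:gap}, with $g=g_n$, by $r_n^{d+2}$. Both integrands on its left are non-negative, so Fatou's lemma gives
\[
\int_E\big(\tfrac12y^TQ_0y-q\big)\le\int_D\big(\tfrac12y^TQ_0y-q\big).
\]
Since $E$ is centred, $q=\frac12y^TQy+q(0)$, and the constant cancels because $|E|=|D|$. What remains on the right vanishes, because $\tr(Q_0-Q)=0$. Hence $\kappa T\int_E|y|^2\le\int_Ey^TQy$. In the principal axes of $E$, the matrix $Q$ is diagonal with entries $Ta_i^{-2}/\sum_ja_j^{-2}$, and $\int_Ey_i^2=|E|a_i^2/(d+2)$. This yields \eqref{eq:ecc}.
\end{proof}

\subsection{Example 1: The best weight for cubes}
\begin{corollary}
Let $V$ contain the affine functions, let $D$ be a cube, and let $B$ be the concentric ball of the same volume. Then
\[
\max_w\Theta(w,D)=e(D)=\frac{|B\cap D|}{|D|}.
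\]
This equals $1+\sqrt{4/\pi-1}-\frac4\pi\arccos\frac{\sqrt\pi}2=0.909\ldots$ for $d=2$, and $0.841\ldots$ for $d=3$.
\end{corollary}
\begin{proof}
Take $w(y)=({\rm diam}\,\Omega)^2+|y|^2$ and $g_x(y)=w(y)-|y-x|^2$, which is affine and non-negative on $\Omega$. Proposition \ref{prop:pos} applies with $\kappa=1/d$. Then \eqref{eq:ecc} forces equality in the Cauchy--Schwarz inequality, so $E=B$ and $\Theta(w,D)=|B\cap D|/|D|$.

By Theorem \ref{thm:shape}, it remains to show that $B$ attains $e(D)$. Among the ellipsoids of volume $|D|$ which attain it, let $E$ minimize $\int_E|y|^2$. Steiner symmetrization in a symmetry hyperplane of $D$ turns $E$ into an ellipsoid of the same volume and does not decrease $|E\cap D|$. It strictly decreases $\int_E|y|^2$ unless $E$ is symmetric already. So $E$ has all the reflection symmetries of the cube, and $E=B$. The numerical values follow by removing $2d$ disjoint caps from $B$.
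\end{proof}

\subsection{Example 2: The exponent two is optimal}
\begin{theorem}[Weights which attain the trade-off]\label{thm:sharp}
Let $\Omega$ and $D$ both be the unit disc, let the data be complete, and let $0<\theta\le1/4$. Define $N$ by $2N+4=\theta^{-4}$, and put $w(z)=(1-|z|^2)^{-N/2}$. Then $\Theta(w,D)\ge\theta$ and $\sep(w)\le23\,\theta^2$. Consequently,
\[
c\,\theta^2\le\inf\{\sep(w):\Theta(w,D)\ge\theta\}\le23\,\theta^2,
\]
where the infimum is over all weights and $c>0$ is an absolute constant.
\end{theorem}
\begin{proof}
Note that $N\ge126$. For $|\xi|<1$ put
\[
\varphi_\xi(z)=\frac{z-\xi}{1-\bar\xi z},\qquad k_\xi(z)=\frac{(1-|\xi|^2)^{N/2}}{(1-\bar\xi z)^N}.
\]
Then $k_\xi(\xi)=w(\xi)$ and $|k_\xi|=(1-|\varphi_\xi|^2)^{N/2}w$. Since $w\ge1$ and $|\varphi_\xi(z)|\ge|z-\xi|/2$, the function $g_\xi=\re k_\xi$ satisfies \eqref{eq:strict}. From $w-g_\xi\ge w-|k_\xi|$ and direct differentiation,
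\[
\nabla^2(w-g_\xi)(\xi)\ge\frac{Nw(\xi)}{(1-|\xi|^2)^2}\,I,\qquad
\Delta w(\xi)=\frac{(2N+N^2|\xi|^2)\,w(\xi)}{(1-|\xi|^2)^2}.
\]
So \eqref{eq:ecc} holds with $\kappa=1/(N+2)$. With $a_1\le a_2$ and $a_1a_2=1$, it gives $a_1^{-4}\le2N+4$, that is, $a_1\ge\theta$. The set $E\cap D$ contains an ellipse with semi-axes $a_1$ and $1$. Hence $\Theta(w,D)\ge\theta$.

Now let $|\xi-\zeta|\ge16N^{-1/2}\rho(\xi)$. Since $|1-\bar\xi\zeta|\le2\rho(\xi)+|\xi-\zeta|$ and $N\ge64$, we have $t:=\sqrt N|\varphi_\xi(\zeta)|\ge4$. As in \cite{CFG}, we build a certificate by interpolating values and derivatives:
\[
\Phi_{\xi,\zeta}=k_\xi\Big(1-\frac{\varphi_\xi^2}{\varphi_\xi(\zeta)^2}\Big)^2,\qquad g=\re(\Phi_{\xi,\zeta}-\Phi_{\zeta,\xi})\in V .
\]
Then $g(\xi)=w(\xi)$ and $g(\zeta)=-w(\zeta)$. Fix $z$, and put $a=\sqrt N|\varphi_\xi(z)|$ and $b=\sqrt N|\varphi_\zeta(z)|$. By symmetry we may assume that $a\le b$. The pseudo-hyperbolic distance $|\varphi_\xi(z)|$ is a M\"obius invariant metric, so $t\le2b$ and
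\[
\sqrt N|\varphi_\zeta(\xi)-\varphi_\zeta(z)|\le2a,\qquad\sqrt N|\varphi_\zeta(\xi)+\varphi_\zeta(z)|\le3b .
\]
Using $b^2(4+b^2)e^{-b^2/2}\le5$, we obtain at $z$
\[
\frac{|\Phi_{\xi,\zeta}|}w\le\Big(1+\frac{a^2}{16}\Big)^2e^{-a^2/2}\le\frac4{4+a^2},\qquad
\frac{|\Phi_{\zeta,\xi}|}w\le\frac{36a^2b^2}{256}e^{-b^2/2}\le\frac34\cdot\frac{a^2}{4+a^2}.
\]
Thus $w-|g|\ge0$, with a positive lower bound outside any neighbourhood of $\{\xi,\zeta\}$.

Let $f_r$ solve \eqref{eq:P} for $f^*=\chi_{B_r(\xi)}-\chi_{B_r(\zeta)}$. Then $\int|f_r|\le\int w|f_r|\le Cr^2$, and
\[
\int(w-|g|)|f_r|\le\int(w|f_r|-gf_r)\le\int(w|f^*|-gf^*)=o(r^2).
\]
Every weak-$*$ limit of $f_r/|B_r|$ on $\overline\Omega$ is therefore supported in $\{\xi,\zeta\}$. Its affine moments identify it as $\delta_\xi-\delta_\zeta$. Hence $\sep(w)\le16N^{-1/2}\le23\theta^2$. The lower bound is Theorem \ref{thm:plane}.
\end{proof}

\subsection{Example 3: The projection weights}
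The weights of \cite{EN} are the square roots of the diagonal entries of the projection onto the orthogonal complement of the null space. For complete data in the unit disc, the continuous counterpart is $w(z)=K(z,z)^{1/2}$, where
\[
K(z,\xi)=\frac1\pi\Big(2\re\frac1{(1-z\bar\xi)^2}-1\Big)
\]
is the harmonic Bergman kernel. Put $g_\xi=K(\cdot,\xi)/w(\xi)$. The quantity $w(z)^2-g_\xi(z)^2$ is the supremum of $h(z)^2$ over harmonic $h$ with $\|h\|_{L^2}\le1$ and $h(\xi)=0$. Testing with affine functions shows that it is at least $c|z-\xi|^2$. Since $g_\xi$ is bounded, locally uniformly in $\xi$, \eqref{eq:strict} follows. By Proposition \ref{prop:pos}, box constraints restore the position, magnitude and area of a small isolated source of any shape, and return it as an ellipse.

With $s=|\xi|^2$ and $k(s)=2(1-s)^{-2}-1$, the matrix $\nabla^2(w-g_\xi)(\xi)/w(\xi)$ has the tangential eigenvalue $(k'+sk'')/k$ and the radial eigenvalue $(k'+sk'')/k-s(k'/k)^2$. The ratio of the second to the first is
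\[
1-\frac{4s}{(1+2s)(1+2s-s^2)}\in[\tfrac13,1].
\]
So \eqref{eq:ecc} holds with $\kappa=1/4$. If $D$ is the unit disc, we get $a_1^2\ge\sqrt2-1$ and $\Theta(w,D)>0.64$. These weights thus satisfy the hypothesis of theorems \ref{thm:harnack} and \ref{thm:plane}.

Our results concern the continuous problem with a weight that does not depend on the data or on the size of the source. We have not treated variable conductivities, noise or penalties involving $\nabla f$. For $d\ge3$ we do not know the optimal dependence of $\sep(w)$ on $\theta$.

\appendix
\section{Proof of Lemma \ref{lem:reg}}\label{app}
We use two published results. By Alberti's theorem \cite{Alberti}, the singular part of the derivative of a $BV$ map has a density of rank one with respect to its total variation. By \cite[Theorem 2.5]{Preiss}, for a Radon measure $\mu$ and $\mu$-a.e.\ $x$ there are $r_n\to0$ and $c_n>0$ such that $c_n\mu(x+r_n\,\cdot)$ converges weakly to a non-zero Radon measure.

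\begin{proof}
Let $x$ be a Lebesgue point of $w$. Then $g(x)\le w(x)$ for all $g\in\KK$. Take a test sequence with $x_n=x$. Since $\Theta(w,D)>0$, we have $f_n>0$, and hence $h_n\ge w$, on a subset of $x+r_nD$ of measure at least $cr_n^d$. Averaging over this subset gives $h(x)\ge w(x)$. Thus $w=\max_{g\in\KK}g$ a.e., and we replace $w$ by this maximum.

The members of $\KK$ are harmonic and have locally uniformly bounded second derivatives. So $w$ is locally semiconvex and subharmonic, and its distributional Hessian is a measure with positive semidefinite singular part. It remains to show that $\mu=\Delta w$ has no singular part. Assume that it has one.

{\em Rescaling at a singular point.} The two results above, together with differentiation of measures, give a point $x$, a unit vector $\tau$, and numbers $r_n\to0$ and $c_n>0$ such that
\[
\frac{\mu(B_r(x))}{r^d}\to\infty,\quad\frac{|\nabla^2w\,\tau|(B_r(x))}{\mu(B_r(x))}\to0\quad(r\to0),\qquad c_n\mu(x+r_n\,\cdot)\rightharpoonup\nu\neq0 .
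\]
Since $c_n\mu(B_{r_n}(x))$ is bounded, $c_nr_n^d\to0$. Choose $g\in\KK$ with $g(x)=w(x)$, and put
\[
T_n\phi(y)=c_nr_n^{d-2}(\phi-g)(x+r_ny),\qquad v_n=T_nw .
\]
For $\phi$ in a locally bounded family of harmonic functions, $\nabla^2T_n\phi\to0$ locally uniformly. Likewise, there are $\varepsilon_n\downarrow0$ such that $v_n+\varepsilon_n|y|^2$ is convex on balls exhausting $\R^d$.

These convex functions are non-negative and vanish at $0$, and their Laplacians tend to $\nu$. The spherical mean $M(R)$ of such a function satisfies $M(R)\le RM'(R)$, and $M'(R)$ is controlled by the mass of the Laplacian in $\overline{B_R}$. The functions are therefore locally bounded. Along a subsequence, $v_n\to v$ locally uniformly, where $v\ge0$ is convex, $\Delta v=\nu$ and $\nabla^2v\,\tau=0$. Thus $\partial_\tau v$ is constant, and it is zero because $v\ge0$.

{\em A supporting function.} Since $v$ is not affine, it has uncountably many supporting affine functions. Their contact sets are convex and have disjoint interiors. Hence there are an affine function $\ell\le v$ and a point $z$ such that $\ell(z)=v(z)$ and $\ell<v$ a.e.

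Let $z_n$ minimize $v_n-\ell+|\cdot-z|^2$ on $\overline{B_1(z)}$. Then $z_n\to z$, and $\nabla\ell-2(z_n-z)$ is a subgradient of the semiconvex function $v_n$ at $z_n$. As $v_n$ is the maximum of the compact convex family $T_n\KK$, each such subgradient is the gradient of a member which touches $v_n$ at $z_n$. We obtain $g_n\in\KK$ with $T_ng_n\to\ell$ locally uniformly.

{\em The contradiction.} Consider a test sequence with centres $x+r_nz$ and radii $r_n$, and let $h_n$ be as in Lemma \ref{lem:cert}. Let $Z$ be a bounded set with centroid $z$ and $|Z|=|D|$. We have $w|f_n|-g_nf_n\ge(w-g_n)(f_n)_+\ge0$ and $(|h_n|-w)_+\ge h_n-w$. After rescaling, \eqref{eq:gap} therefore gives
\[
\int_{z+D}(v_n-T_ng_n)\,(F_n)_+(\cdot-z)+\int_Z(T_nh_n-v_n)\le\int_{z+D}(T_nh_n-T_ng_n).
\]
The function $T_nh_n$ is affine up to $o(1)$, so its integrals over $Z$ and $z+D$ differ by $o(1)$. Consequently,
\[
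\limsup_n\int_{z+D}(v-\ell)\,(F_n)_+(\cdot-z)\le\int_Zv-|D|\,v(z).
\]
Let $Z$ be a long and thin cylinder with axis parallel to $\tau$. Since $\partial_\tau v=0$, the right-hand side can be made arbitrarily small. As $v-\ell>0$ a.e.\ and $|F_n|\le1$, we conclude that $\int_D(F_n)_+\to0$. This contradicts $\Theta(w,D)>0$.
\end{proof}

\end{document}
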